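\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Optimal convergence of Langevin MCMC\\ in Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\p^*\propto e^{-U}$ be a density on $\R^d$, where $U$ is $m$ strongly convex and $L$ smooth, and let $\kappa=L/m$. Cheng and Bartlett showed that Langevin MCMC reaches KL-divergence $\eps$ from $\p^*$ in $\tilde O(\kappa^2d/\eps)$ steps. Under the same assumptions, we show that with an explicit decreasing sequence of stepsizes the last iterate has relative Fisher information at most $2m\eps$ after $O(\kappa\sqrt{d/\eps}+\kappa\sqrt d\log^5(2\kappa d))$ steps. This guarantee implies KL-divergence at most $\eps$. We also prove two lower bounds. A constant stepsize needs $\Omega(\kappa^2d/(\eps\log\kappa))$ steps for the same guarantee. Every deterministic sequence of stepsizes in $(0,1/L]$ needs $\Omega(\kappa\sqrt{d/\eps})$ steps, even for the corresponding guarantee in Wasserstein distance.
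\end{abstract}

\section{Introduction}
We consider the problem of drawing a sample from
$$\p^*(x)\propto e^{-U(x)},\qquad x\in\R^d,$$
given access to the gradient of a smooth and strongly convex function $U$. The Langevin diffusion
\begin{equation}\label{e:exact}
dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t
\end{equation}
leaves $\p^*$ invariant. Langevin MCMC, also called the unadjusted Langevin algorithm, is its Euler discretization \eqref{e:alg}.

Cheng and Bartlett \cite{CB} viewed this algorithm as a descent method for $\KL(\cdot\|\p^*)$. Their main theorem says that $\tilde O(\kappa^2d/\eps)$ steps of size $m\eps/(16dL^2)$ bring this objective below $\eps$. Guarantees in total variation and in $W_2$ then follow.

Our goal is to bound the squared norm of the Wasserstein gradient of the same objective. This is the relative Fisher information
$$\FI(\p)=\E_{\p}\big|\nabla\log\p-\nabla\log\p^*\big|^2 .$$
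Since $\KL(\p\|\p^*)\le\FI(\p)/(2m)$, it controls all of the distances above. There is no reverse inequality, because $\FI$ is sensitive to errors at small spatial scales. A step of size $h$ erases the features of $\p^*$ below the scale $\sqrt h$, and for this reason a constant stepsize cannot do much better than $\kappa^2d/\eps$ steps in Fisher information. We show that stepsizes which decay quadratically at the end of the run reduce this count to its square root, and that no choice of stepsizes in $(0,1/L]$ reduces it further.

\section{Related Work}
Nonasymptotic bounds for \eqref{e:alg} in total variation and $W_2$ go back to Dalalyan \cite{Dal} and Durmus and Moulines \cite{DM17,DM19}; the latter also treat decreasing stepsizes. After \cite{CB}, Durmus, Majewski and Miasojedow \cite{DMM} obtained $\tilde O(\kappa d/\eps)$ steps in KL-divergence for an average of the laws of the iterates. Vempala and Wibisono \cite{VW} replaced convexity by a log-Sobolev inequality, and Chewi et al.\ \cite{CELSZ} treated R\'enyi divergences. KL errors of order $h^2$ were proved by Mou et al.\ \cite{MFWB} and by Altschuler and Chewi \cite{AC}, under conditions on the third derivatives of $U$.

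The closest result is that of Pedrotti and Whalley \cite{PW}. With no condition on third derivatives, they bound the $W_2$ bias by $6h\sqrt{\kappa Ld}$, which gives $\tilde O(\kappa\sqrt{d/\eps})$ steps in $W_2$. They note that Gaussian targets show this to be sharp for a constant stepsize. We owe to them the insight that local errors cancel along the stationary diffusion even when the Hessian is only bounded. Their proof uses a synchronous coupling, whereas we have to estimate densities and their gradients.

In Fisher information, Balasubramanian et al.\ \cite{BCESZ} proved the bound $O(\KL(\p_0\|\p^*)/(Nh)+L^2dh)$ for the time-averaged law of $N$ steps, without convexity. Applied after the run of \cite{CB}, it gives $\FI\le2m\eps$ in $\tilde O(\kappa^2d/\eps)$ steps. Wibisono \cite{Wib} and Chewi and Wibisono \cite{CW} give Fisher information guarantees for the proximal sampler. More elaborate algorithms can need fewer gradient queries than Langevin MCMC; see also \cite{CCLZ,CCRZ,OAI}. Our upper and lower bounds concern the iteration \eqref{e:alg}, and not the query complexity of sampling.

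Our proof combines several classical tools: the telescoping of weak errors along the exact semigroup \cite{TT}, the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}, and the Littlewood--Paley--Stein argument for exponents $p\le2$ \cite{Stein}. Refining a time grid near its endpoint is a known device for irregular terminal data \cite{Geiss}, and for the last iterate of stochastic gradient descent \cite{JNN}. Oscillating potentials, and the coupling of a fast coordinate to a slow one, were used by Chen, Chewi, Lu and Zhang \cite{CCLZ} in lower bounds for Heun's method.

\section{Our Contribution}
Our main result, Theorem \ref{t:main}, is the bound $\FI(\p_N)=O(L^2d/(mN^2))$ for the last iterate. It holds once $N$ exceeds $\kappa\sqrt d$ by a polylogarithmic factor, with the assumptions and the initial distribution of \cite{CB}. Table \ref{tab} compares it with the best earlier bounds that we know under these assumptions. Each column is a stronger requirement than the one to its left.

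\begin{table}[h]
\caption{Number of steps of Langevin MCMC, for $\eps\le1$. A star marks a bound for an averaged law.}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\frac m2W_2^2\le\eps$ & $\KL\le\eps$ & $\frac1{2m}\FI\le\eps$\\
\hline
\cite{CB} & $\tilde O(\kappa^2d/\eps)$ & $\tilde O(\kappa^2d/\eps)$ & --\\
\cite{DMM} & $\tilde O(\kappa d/\eps)$ & $\tilde O(\kappa d/\eps)^\star$ & --\\
\cite{BCESZ} with \cite{CB} & -- & -- & $\tilde O(\kappa^2d/\eps)^\star$\\
\cite{PW} & $\tilde O(\kappa\sqrt{d/\eps})$ & -- & --\\
\hline
Theorem \ref{t:main} & $\tilde O(\kappa\sqrt{d/\eps})$ & $\tilde O(\kappa\sqrt{d/\eps})$ & $\tilde O(\kappa\sqrt{d/\eps})$\\
Theorem \ref{t:lower}, any steps & $\Omega(\kappa\sqrt{d/\eps})$ & $\Omega(\kappa\sqrt{d/\eps})$ & $\Omega(\kappa\sqrt{d/\eps})$\\
Theorem \ref{t:lower}, equal steps & -- & -- & $\tilde\Omega(\kappa^2d/\eps)$\\
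\hline
\end{tabular}
\end{center}
\end{table}

The lower bounds are stated in Section \ref{s:lower}. In their range of validity they match Theorem \ref{t:main} up to an absolute constant when $\eps\le\log^{-10}(2\kappa d)$. For larger $\eps\le1$, a gap of at most $O(\log^5(2\kappa d))$ remains.

\section{Definitions}
Let $\cU$ be the class of $U\in C^2(\R^d)$ with
$$mI\preceq\nabla^2U\preceq LI,\qquad\nabla U(0)=0,$$
and let $\kappa=L/m$. As in \cite{CB}, the second condition only fixes the origin. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

A \textbf{schedule} is a deterministic sequence $h_0,\dots,h_{N-1}$ in $(0,1/L]$. The elapsed, total and remaining times are
$$t_k=\sum_{j<k}h_j,\qquad T=t_N,\qquad s_k=T-t_k .$$
The \textbf{Langevin MCMC algorithm} with this schedule is
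\begin{equation}\label{e:alg}
x_0\sim \mathsf N(0,I/m),\qquad x_{k+1}=x_k-h_k\nabla U(x_k)+\sqrt{2h_k}\,\xi_k,
\end{equation}
with independent $\xi_k\sim \mathsf N(0,I)$. The law of $x_k$, and its density, are denoted by $\p_k$.

For a function, $\|\cdot\|_q$ is the norm of $L^q(\p^*)$ and $\langle\cdot,\cdot\rangle$ is the pairing under $\p^*$. For a random variable, $\|\cdot\|_q$ is the usual $L^q$ norm. We will use that $x\mapsto x-h\nabla U(x)$ fixes $0$ and is $(1-mh)$-Lipschitz for $h\le1/L$. Also $\E_{\p^*}|x|^2\le d/m$, because $\E_{\p^*}[x\cdot\nabla U]=d$.

\subsection{Background on the Langevin semigroup}
The facts in this subsection are standard; see \cite{BGL}. The Talagrand, log-Sobolev and Pinsker inequalities give
\begin{equation}\label{e:chain}
\tfrac m2W_2^2(\p,\p^*)\le\KL(\p\|\p^*)\le\tfrac1{2m}\FI(\p),\qquad 2d_{TV}(\p,\p^*)^2\le\KL(\p\|\p^*).
\end{equation}

\textbf{In the proof of the upper bound we assume that $U$ is $C^\infty$ and that each derivative of order at least two is bounded.} No constant will depend on the derivatives of order three or more, and Lemma \ref{l:mollify} removes the assumption.

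Let $\cC$ be the class of smooth functions, or vector fields, all of whose derivatives grow at most polynomially. Put
$$\nabla^*w=\nabla U\cdot w-\operatorname{div}w,\qquad A=\nabla^*\nabla=-\Delta+\nabla U\cdot\nabla .$$
The semigroup of \eqref{e:exact} is $P_t=e^{-tA}$. The operator $A$ is self-adjoint on $L^2(\p^*)$, its spectrum lies in $\{0\}\cup[m,\infty)$, and $\|A^{1/2}f\|_2=\|\nabla f\|_2$. The derivatives of the flow of \eqref{e:exact} in its starting point are bounded on bounded time intervals. Hence $P_t$ preserves $\cC$, and $\cC$ is a core for $A$.

The \textbf{stationary diffusion} is \eqref{e:exact} with $X_0\sim\p^*$. It is reversible, and
\begin{equation}\label{e:incr}
\E|f(X_t)-f(X_0)|^2=2\langle f,f-P_tf\rangle\le2t\|\nabla f\|_2^2 .
\end{equation}
For a vector field $w\in\cC$, let
$$\Gamma(w)=|\nabla w|^2+w^\top\nabla^2U\,w,\qquad\cE(w)=\E_{\p^*}\Gamma(w).$$
Integration by parts gives Bochner's identity
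\begin{equation}\label{e:bochner}
\|\nabla^*w\|_2^2=\E_{\p^*}\big[\operatorname{tr}((\nabla w)^2)+w^\top\nabla^2U\,w\big]\le\cE(w).
\end{equation}
Equality holds for gradients, so $\cE(\nabla\phi)=\|A\phi\|_2^2$.

\section{Preliminary Lemmas}
The lemmas of this section and the next are proved in Section \ref{s:supp}. Throughout, $q\ge2$, and $p=q/(q-1)\in(1,2]$ is the conjugate exponent.

\subsection{Calculus along the stationary diffusion}
We need an $L^p$ version of $\sqrt{\cE}$. For a vector field $v\in\cC$, define
$$\cN_p(v)=\inf_{\gamma>0}\ \|a\|_p^{1-p/2}\Big(\E_{\p^*}\big[a^{p-2}\,\Gamma(v)\big]\Big)^{1/2},\qquad a=(|v|^2+\gamma^2)^{1/2}.$$
Thus $\cN_2(v)=\sqrt{\cE(v)}$. The martingale part of $\nabla U(X_t)$ is
$$M_t=\sqrt2\int_0^t\nabla^2U(X_s)\,dB_s .$$

\begin{lemma}\label{l:incr}
For the stationary diffusion, $t\le1/L$ and $v\in\cC$,
$$\|v(X_t)-v(X_0)\|_p\le C\sqrt t\,\cN_p(v),\qquad\|M_t\cdot v(X_0)\|_p\le2\sqrt{Lt}\,\cN_p(v).$$
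\end{lemma}

\begin{lemma}\label{l:smooth}
For $\phi\in\cC$ and $s>0$,
$$\int_s^{2s}\cN_p(\nabla P_t\phi)\,dt\le Cq\|\phi\|_p .$$
\end{lemma}

\subsection{Exact and discrete steps}
Fix a nonincreasing schedule and let
$$\Omega=\{x:|\nabla U(x)|^2\le d/h_0\}.$$
A \textbf{truncated step} of size $h$ from $x$ is a step of \eqref{e:alg} if $x\in\Omega$. Otherwise it runs the diffusion \eqref{e:exact} for time $h$. It is used only in the analysis. If one truncated step takes the law $\rho\,\p^*$ to $\rho'\p^*$, we call
$$D_h\rho=\rho'-P_h\rho$$
its \textbf{defect}. Along \eqref{e:exact}, define
$$e_t=\nabla U(X_t)-\nabla U(X_0),\qquad Z_t=\exp\Big(\tfrac1{\sqrt2}\int_0^te_s\cdot dB_s-\tfrac14\int_0^t|e_s|^2ds\Big).$$
By Girsanov's theorem, weighting by $Z$ changes the drift to $-\nabla U(X_0)$.

The argument has four parts.
\begin{enumerate}
\item Lemma \ref{l:defect} shows that the defect has size $Lh^2\sqrt d$ when two derivatives are placed on the test function.
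\item Lemma \ref{l:density} sums the defects in $L^q$, for $q$ of logarithmic size. It shows that the truncated chain has relative density at least $1/2$ outside a very small set.
\item Lemma \ref{l:gradient} sums their gradients in $L^2$. A defect created a time $s$ before the end is damped by $s^{-3/2}$, and this weight determines the schedule.
\item Lemmas \ref{l:tv} and \ref{l:last} transfer these estimates to the score of $\p_N$.
\end{enumerate}

\begin{lemma}\label{l:girsanov}
Suppose that $qLh_0\sqrt d\le1/20$ and $X_0=x\in\Omega$. Then $Z$ is a martingale on $[0,h_0]$, and for $t\le h_0$,
$$\|Z_t\|_{2q}\le2,\qquad\|M_t\|_{2q}\le CL\sqrt{t(d+q)},\qquad\|Z_t-1\|_q\le CLt\sqrt{q(d+q)} .$$
\end{lemma}

\begin{lemma}\label{l:defect}
Suppose that $qLh_0\sqrt d\le1/20$ and $h\le h_0$. Let $\rho\in L^q(\p^*)$ be a probability density relative to $\p^*$. Then
\begin{equation}\label{e:strong}
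\|D_h\rho\|_q\le CLh\sqrt{q(d+q)}\,\|\rho\|_q .
\end{equation}
Moreover, for every $f\in L^q(\p^*)$ and $\phi\in\cC$,
\begin{equation}\label{e:weak}
|\langle D_h\rho,\phi\rangle|\le C\Big(Lh\sqrt{d+q}\,\|\rho\|_q+\sqrt{Lh}\;\omega\Big)\int_0^h\cN_p(\nabla P_t\phi)\,dt,
\end{equation}
where $\omega=\sup_{t\le h}\|(\one_\Omega\rho)(X_0)-f(X_t)\|_q$ for the stationary diffusion.
\end{lemma}

\section{Strong Convexity Result}
\subsection{Theorem statement and discussion}

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Let $U\in\cU$, and let $n\ge3$ be an integer with
$$n\ge C\kappa\,(\sqrt d+\log^2n)\log^3n .$$
Run \eqref{e:alg} for $N=2n$ steps, with
\begin{equation}\label{e:schedule}
h_{N-j}=\frac1{mn}\times
\begin{cases}
\min\big\{\big(\frac j{n-j}\big)^2,\ 60\log n\big\},&1\le j<n,\\[2pt]
60\log n,&n\le j\le2n.
\end{cases}
\end{equation}
Then
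$$\FI(\p_N)\le C\,\frac{L^2d}{mN^2}.$$
\end{theorem}

The schedule depends only on $m$ and on the number of steps. The condition on $n$ holds when $n\ge C'\kappa\sqrt d\log^5(2\kappa d)$ for a large absolute constant $C'$. Together with \eqref{e:chain}, this gives the following.

\begin{corollary}
For every $\eps>0$ there is an
$$N=O\Big(\kappa\sqrt{d/\eps}+\kappa\sqrt d\,\log^5(2\kappa d)\Big)$$
such that, for all $U\in\cU$, the schedule \eqref{e:schedule} achieves
\begin{enumerate}
\item $\FI(\p_N)\le2m\eps$,
\item $\KL(\p_N\|\p^*)\le\eps$,
\item $d_{TV}(\p_N,\p^*)\le\sqrt{\eps/2}$ and $W_2(\p_N,\p^*)\le\sqrt{2\eps/m}$.
\end{enumerate}
\end{corollary}

Theorem \ref{t:main} follows from a bound for general schedules. Let $c_0\le1/320$ be a small absolute constant, fixed in the proofs below. The constants $C$ in Lemmas \ref{l:density} and \ref{l:gradient} and their proofs do not depend on it. Call a schedule \textbf{admissible} if, for some $\ell\ge1$,
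\begin{equation}\label{e:adm}
\begin{gathered}
h_{k+1}\le h_k\le16h_{k+1}\ \text{ for all }k\le N-2,\qquad Lh_0\le\frac{c_0}{\ell^2(\sqrt d+\ell^2)},\\
mT\ge20\ell,\qquad\max\Big\{\kappa d,\ N,\ \frac1{Lh_{N-1}}\Big\}\le e^\ell .
\end{gathered}
\end{equation}

\begin{theorem}\label{t:general}
For $U\in\cU$ and an admissible schedule, $\FI(\p_N)\le C\Theta^2$, where
$$\Theta=L\sqrt d\,\sum_{k=0}^{N-1}\frac{h_k^2}{s_k^{3/2}}\,e^{-ms_k/2}.$$
\end{theorem}

For an admissible constant stepsize $h$, this gives $\FI(\p_N)\le CL^2dh$ for the last iterate. The sum is then dominated by its last few terms. The schedule \eqref{e:schedule} has $h_k$ roughly proportional to $s_k^{2/3}$ near the end. This makes the sum comparable to a convergent integral, and uses only half of the steps.

\subsection{Proofs of Theorems \ref{t:main} and \ref{t:general}}
Fix an admissible schedule. Start the chain of truncated steps from $\p^*$, and let $\rho_k\p^*$ be its law after $k$ steps. With $r_k=D_{h_k}\rho_k$ and $r_{-1}=0$, we have $\rho_0=1$ and $\rho_{k+1}=P_{h_k}\rho_k+r_k$. Therefore
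\begin{equation}\label{e:duhamel}
\rho_k=1+u_k+r_{k-1},\qquad u_k=\sum_{j=0}^{k-2}P_{t_k-t_{j+1}}r_j .
\end{equation}
We first bound the density, and then the gradient of its smoothed part $u_k$.

\begin{lemma}\label{l:density}
For all $k\le N$, $\|\rho_k-1\|_{16\ell}\le1/(2e)$. In particular, $\|\rho_k\|_4\le2$ and $\p^*(\rho_k<1/2)\le e^{-16\ell}$.
\end{lemma}

\begin{lemma}\label{l:gradient}
For all $k\le N$,
$$\|\nabla u_k\|_2\le CL\sqrt d\,\sum_{j=0}^{k-2}\frac{h_j^2}{(t_k-t_j)^{3/2}}\,e^{-m(t_k-t_j)/2}.$$
\end{lemma}

The next lemma removes both the truncation and the stationary start.

\begin{lemma}\label{l:tv}
$d_{TV}(\p_{N-1},\rho_{N-1}\p^*)\le Ce^{-16\ell}$.
\end{lemma}

The last step is not followed by any smoothing, so we treat it separately. Let $h=h_{N-1}$. For $x\in\R^d$ and $\xi\sim\mathsf N(0,I)$, put
$$y=x-h\nabla U(x)+\sqrt{2h}\,\xi,\qquad W=\nabla U(y)-\frac\xi{\sqrt{2h}} .$$

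\begin{lemma}\label{l:last}
Let $v$ be a bounded measurable vector field, and set
$$F(x)=\E_\xi[W\cdot v(y)],\qquad S(x)=\E_\xi|v(y)|^2,\qquad w(x)=\E_\xi\,v(y).$$
Then $w\in\cC$, $\|w\|_2^2\le\E_{\p^*}S$, $\|\nabla^*w\|_2^2\le h^{-1}\E_{\p^*}S$, and pointwise
$$|F-\nabla^*w|\le L\big(h|\nabla U|+3\sqrt{hd}\big)\sqrt S .$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:general}]
The statement is invariant under rescaling of space, so assume $L=1$. Write $b=e^\ell$, $h=h_{N-1}$, $\rho=\rho_{N-1}$ and $\tilde\p=\rho\,\p^*$. The last term of $\Theta$ shows that
\begin{equation}\label{e:thetalow}
b^{-1}\le hd\le e\,\Theta^2 .
\end{equation}

Let $\sigma=\nabla\log(\p_N/\p^*)$. When $x\sim\p_{N-1}$, differentiating the Gaussian convolution gives $\sigma(y)=\E[W\mid y]$. Since $|x_{k+1}|\le|x_k|+\sqrt2|\xi_k|$, we have $\|x_N\|_4\le C\sqrt{\kappa d}+CN\sqrt d$. Hence $\|W\|_4\le Cb^2$ when $x\sim\p_{N-1}$. By Lemmas \ref{l:density} and \ref{l:tail},
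\begin{equation}\label{e:gradmoment}
\E_{\tilde\p}|\nabla U|^2\le\|\rho\|_2\|\nabla U\|_4^2\le Cd,
\end{equation}
so also $\|W\|_2\le Cb^2$ when $x\sim\tilde\p$.

Apply Lemma \ref{l:last} to $v=\sigma\one_{\{|\sigma|\le b^5\}}$, and let $J=\E_{\p_N}|v|^2<\infty$. Then
\begin{equation}\label{e:J}
J=\E_{\p_{N-1}}F=\E_{\p_{N-1}}S,\qquad\FI(\p_N)\le J+b^{-10}\,\E_{\p_N}|\sigma|^4\le J+Cb^{-2}.
\end{equation}
We have $S\le b^{10}$, and $F$ has $L^2$ norm at most $Cb^7$ under both $\p_{N-1}$ and $\tilde\p$. By Lemma \ref{l:tv}, these two laws can be coupled so as to differ with probability at most $Cb^{-16}$. With Cauchy--Schwarz for $F$, this gives
\begin{equation}\label{e:transfer}
J\le\E_{\tilde\p}F+Cb^{-1},\qquad\E_{\tilde\p}S\le J+Cb^{-6}.
\end{equation}
Splitting on $\{\rho\ge1/2\}$ and using Lemma \ref{l:density},
\begin{equation}\label{e:Sstar}
\E_{\p^*}S\le2\E_{\tilde\p}S+b^{-6}\le2J+Cb^{-6}.
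\end{equation}

Now use \eqref{e:duhamel} and $\langle1,\nabla^*w\rangle=0$ to write
$$\E_{\tilde\p}F=\langle\nabla u_{N-1},w\rangle+\langle r_{N-2},\nabla^*w\rangle+\E_{\tilde\p}[F-\nabla^*w].$$
For $j\le N-2$ we have $t_{N-1}-t_j=s_j-h\ge s_j/2$, and $mh\le1$. So Lemma \ref{l:gradient} gives $\|\nabla u_{N-1}\|_2\le C\Theta$. By \eqref{e:strong} with $q=2$, and since $h_{N-2}\le16h$, we have $\|r_{N-2}\|_2\le Ch\sqrt d$. Lemma \ref{l:last} and \eqref{e:gradmoment} therefore give
$$\E_{\tilde\p}F\le C\big(\Theta+\sqrt{hd}\big)\sqrt{\E_{\p^*}S}+C\sqrt{hd}\sqrt{\E_{\tilde\p}S}.$$
Combining this with \eqref{e:thetalow}, \eqref{e:transfer} and \eqref{e:Sstar}, we get $J\le C\Theta\sqrt J+C\Theta^2$. Thus $J\le C\Theta^2$, and the theorem follows from \eqref{e:J} and \eqref{e:thetalow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Write $g_j=h_{N-j}$. The assumption makes $n$ large, so the cap $60\log n$ in \eqref{e:schedule} is inactive at $j=1$ and active at $j=n-1$. For $1\le j\le n-2$, the quantity $j/(n-j)$ grows by a factor between $1$ and $4$ when $j$ increases by one. Hence $g_j\le g_{j+1}\le16g_j$ for all $j$.

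Take $\ell=3\log n$. Then $h_0=20\ell/(mn)$ and $mT\ge mnh_0=20\ell$. The bound on $Lh_0$ in \eqref{e:adm} follows from the assumption on $n$. Also $\kappa d\le n^2$, $N\le n^3$ and $1/(Lg_1)\le n^3$. So the schedule is admissible.

Let $y_j=ms_{N-j}=m(g_1+\dots+g_j)$ and $y_0=0$. If the cap is inactive at $j$ and $z=j/(n-j)$, then
$$y_j\ge\int_0^{j/n}\frac{x^2\,dx}{(1-x)^2}=\int_0^z\frac{y^2\,dy}{(1+y)^2}\ge\frac{z^3}{3(1+z)^2}\ge\frac{\min\{z^3,z\}}{12}.$$
For these $j$ it follows that $mn\,g_j=z^2\le C(y_j^{2/3}+y_j^2)$. The bound on $mn\,g_j$ extends to all $j$, because $y_j$ increases and a capped step is at most $16$ times the largest uncapped step. Since $mg_j=y_j-y_{j-1}$,
$$\Theta\le\frac{CL\sqrt d}{\sqrt m\,n}\sum_{j=1}^N(y_j-y_{j-1})\,y_j^{-5/6}e^{-y_j/4}\le\frac{CL\sqrt d}{\sqrt m\,n}\int_0^\infty y^{-5/6}e^{-y/4}\,dy .$$
The integral is finite, and Theorem \ref{t:general} completes the proof.
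\end{proof}

\section{Lower Bound Result}\label{s:lower}
We now ask what can be achieved by an arbitrary schedule. It may depend on $m,L,d$ and $\eps$, and it need not be monotone or admissible.

\subsection{Theorem statement and discussion}
\begin{theorem}\label{t:lower}
There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge100$, $d\ge2$, $0<\eps\le cd$, and the algorithm \eqref{e:alg} with any schedule in $(0,1/L]$.
\begin{enumerate}
\item If $\frac m2W_2^2(\p_N,\p^*)\le\eps$ for every $U\in\cU$, then
$$N\ge c\,\kappa\sqrt{d/\eps}.$$
\item If $\FI(\p_N)\le2m\eps$ for every $U\in\cU$, then
$$h_{N-1}\le C\,\frac{m\eps}{dL^2}\log\frac{\kappa d}\eps .$$
If in addition the stepsize is constant, then $N\ge c\,\kappa^2d/(\eps\log\kappa)$.
\end{enumerate}
\end{theorem}

By \eqref{e:chain}, the first item also applies to KL-divergence and to Fisher information. The second item says that, up to a logarithm, a Fisher information guarantee forces the last step to be as small as the stepsize of \cite{CB}. Theorem \ref{t:main} shows that most of the other steps can be much larger.

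For a Gaussian target, a short run of small steps at the end repairs the bias in the stiff directions. So the first item needs a different example. We construct a two-dimensional potential in which the bias of a fast coordinate pushes a slow coordinate, where it persists for a time of order $1/m$. The potential is designed to have an explicit eigenfunction. The expectation of this eigenfunction gains at least $cLmh_k^2$ at every late step, and the bound follows from Cauchy--Schwarz. The proof is in Section \ref{s:lowerproof}.

\section{Supplementary Materials}\label{s:supp}

\begin{proof}[Proof of Lemma \ref{l:incr}]
Fix $\gamma>0$. For $z\in\R^d$ let $a(z)=(|z|^2+\gamma^2)^{1/2}$ and $\Psi(z)=a(z)^{p/2-1}z$. The Jacobian
$$\nabla\Psi=a^{p/2-1}\big(I-(1-\tfrac p2)\,zz^\top/a^2\big)$$
is symmetric, with eigenvalues between $\frac12a^{p/2-1}$ and $a^{p/2-1}$. Let $w=\Psi(v)$, and write $a$ also for $a(v)$. The upper bound gives
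$$\cE(w)\le\E_{\p^*}[a^{p-2}\Gamma(v)].$$
Integrating the lower bound along a segment, on which $a$ is convex, gives
$$|z-z'|\le2\max\{a(z),a(z')\}^{1-p/2}\,|\Psi(z)-\Psi(z')| .$$
We apply H\"older's inequality with $\frac1p=\frac12+\frac{2-p}{2p}$, stationarity and \eqref{e:incr}, and obtain
$$\|v(X_t)-v(X_0)\|_p\le C\|a\|_p^{1-p/2}\sqrt{t\,\cE(w)} .$$
Since $v=a^{1-p/2}w$, the same H\"older inequality gives
$$\|M_t\cdot v(X_0)\|_p\le\|a\|_p^{1-p/2}\|M_t\cdot w(X_0)\|_2 .$$
By It\^o's isometry, the inequality $(\nabla^2U)^2\preceq L\nabla^2U$ and \eqref{e:incr},
\begin{align*}
\|M_t\cdot w(X_0)\|_2^2&=2\int_0^t\E|\nabla^2U(X_s)w(X_0)|^2\,ds\\
&\le4\int_0^t\Big(L\,\E_{\p^*}[w^\top\nabla^2U\,w]+L^2\,\E|w(X_s)-w(X_0)|^2\Big)ds\\
&\le4Lt\,\E_{\p^*}[w^\top\nabla^2U\,w]+4L^2t^2\|\nabla w\|_2^2\ \le\ 4Lt\,\cE(w).
\end{align*}
Taking the infimum over $\gamma$ proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:smooth}]
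The field $v_t=\nabla P_t\phi$ solves $\partial_tv_t=-Av_t-\nabla^2U\,v_t$, where $A$ acts on each coordinate. With $a$ as above, the function $\Phi(z)=a(z)^p$ satisfies $\nabla\Phi=pa^{p-2}z$ and $\nabla^2\Phi\succeq p(p-1)a^{p-2}I$. Write $a_t=a(v_t)$. Integration by parts gives
\begin{align*}
\frac d{dt}\|a_t\|_p^p&=-\E_{\p^*}\Big[\sum_i\partial_iv_t^\top\nabla^2\Phi(v_t)\,\partial_iv_t+pa_t^{p-2}v_t^\top\nabla^2U\,v_t\Big]\\
&\le-(p-1)\,\E_{\p^*}\big[a_t^{p-2}\Gamma(v_t)\big].
\end{align*}
In particular $\|a_t\|_p$ is nonincreasing, and so $\int_s^\infty\cN_p(v_t)^2dt\le\|a_s\|_p^2/(p-1)$. Letting $\gamma\to0$,
\begin{equation}\label{e:square}
\int_s^\infty\cN_p(v_t)^2\,dt\le q\,\|\nabla P_s\phi\|_p^2 .
\end{equation}
Let $J_t$ be the derivative of $X_t$ in its starting point $x$. By convexity, its operator norm is at most one. For a unit vector $z$, the Bismut--Elworthy--Li formula \cite{EL} states that
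$$z\cdot\nabla P_s\phi(x)=\frac1{\sqrt2\,s}\,\E_x\Big[\phi(X_s)\int_0^sJ_tz\cdot dB_t\Big].$$
The stochastic integral has quadratic variation at most $s$, so its $L^q$ norm is at most $C\sqrt{qs}$. Thus $|\nabla P_s\phi|\le C\sqrt{q/s}\,(P_s|\phi|^p)^{1/p}$, and $\|\nabla P_s\phi\|_p\le C\sqrt{q/s}\,\|\phi\|_p$. Insert this in \eqref{e:square} and apply Cauchy--Schwarz on $[s,2s]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:girsanov}]
Let $B^*=\sup_{s\le t}|B_s|$ and $X^*=\sup_{s\le t}|X_s-x|$. Doob's $L^2$ inequality for the submartingale $\exp(|B_s|^2/(8t))$ gives
\begin{equation}\label{e:doob}
\E\exp\big((B^*)^2/(4t)\big)\le4\cdot2^{d/2}\le e^{2d}.
\end{equation}
Since $x\in\Omega$, we have $t|\nabla U(x)|\le\sqrt{td}$. Hence $X^*\le\sqrt{td}+LtX^*+\sqrt2B^*$, and so $X^*\le2(\sqrt{td}+\sqrt2B^*)$. It follows that $\|X^*\|_{2q}\le C\sqrt{t(d+q)}$, and that
$$H:=\tfrac12\int_0^t|e_s|^2ds\le4L^2t^2\big(d+2(B^*)^2/t\big).$$
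By \eqref{e:doob} and Jensen's inequality, $\E e^{\lambda H}\le\exp(68\lambda L^2t^2d)$ whenever $0\le32\lambda L^2t^2\le1$. This covers $\lambda=8q^2$. In particular, Novikov's condition holds.

Write $Z_t=\exp(Y-H/2)$, where $Y$ is the stochastic integral, with quadratic variation $H$. By Cauchy--Schwarz,
$$\E Z_t^{2q}\le\big(\E e^{4qY-8q^2H}\big)^{1/2}\big(\E e^{8q^2H}\big)^{1/2}\le\exp(272\,q^2L^2t^2d)\le2 .$$
Next, $Z_t-1=2^{-1/2}\int_0^tZ_se_s\cdot dB_s$. The Burkholder--Davis--Gundy inequality for continuous martingales holds in $L^q$ with constant $C\sqrt q$, so
$$\|Z_t-1\|_q\le C\sqrt q\,\Big(\int_0^t\|Z_s\|_{2q}^2\,L^2\|X^*\|_{2q}^2\,ds\Big)^{1/2}\le CLt\sqrt{q(d+q)} .$$
Finally, It\^o's formula gives $\frac d{dt}\E|M_t|^{2q}\le2qL^2(d+2q-2)\,\E|M_t|^{2q-2}$. By Jensen's inequality, this integrates to $\|M_t\|_{2q}^2\le2L^2(d+2q-2)t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:defect}]
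Let $X$ be the stationary diffusion and $R_t=(\one_\Omega\rho)(X_0)Z_t$. Conditioning on $X_0$ and using Lemma \ref{l:girsanov}, we have for $t\le h$
\begin{equation}\label{e:R}
\|R_t-R_0\|_q\le CLh\sqrt{q(d+q)}\,\|\rho\|_q,\qquad\|R_tM_t\|_q\le CL\sqrt{h(d+q)}\,\|\rho\|_q .
\end{equation}
By Girsanov's theorem and the symmetry of $P_h$,
$$\langle D_h\rho,\phi\rangle=\E[(R_h-R_0)\,\phi(X_h)].$$
Thus $D_h\rho(X_h)=\E[R_h-R_0\mid X_h]$, and \eqref{e:strong} follows from \eqref{e:R}.

For $\phi\in\cC$ we have $\phi(X_h)=P_h\phi(X_0)+\sqrt2\int_0^h\nabla P_{h-t}\phi(X_t)\cdot dB_t$. It\^o's isometry, conditionally on $X_0$, gives
\begin{equation}\label{e:defectint}
\langle D_h\rho,\phi\rangle=\int_0^h\E\big[R_t\,e_t\cdot\nabla P_{h-t}\phi(X_t)\big]\,dt .
\end{equation}
Fix $t$ and put $v=\nabla P_{h-t}\phi$. With $A$ acting on each coordinate, It\^o's formula shows that
$$M_t=\nabla U(X_t)-\nabla U(X_0)+\int_0^t(A\nabla U)(X_s)\,ds .$$
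Following \cite{LZ}, let $\hat M$ be the same functional of the reversed path $(X_{t-s})_{s\le t}$. The time integral, which contains the third derivatives of $U$, is unchanged by the reversal. Hence
$$2e_t=M_t-\hat M .$$
By reversibility, $(X_t,\hat M)$ has the same law as $(X_0,M_t)$. In particular $\E[M_t\mid X_0]=0$ and $\E[\hat M\mid X_t]=0$. Therefore
\begin{align*}
2\,\E[R_t\,e_t\cdot v(X_t)]={}&\E\big[R_tM_t\cdot(v(X_t)-v(X_0))\big]+\E\big[(R_t-R_0)\,M_t\cdot v(X_0)\big]\\
&-\E\big[(R_t-f(X_t))\,\hat M\cdot v(X_t)\big].
\end{align*}
We have $\|\hat M\cdot v(X_t)\|_p=\|M_t\cdot v(X_0)\|_p$ and $\|R_t-f(X_t)\|_q\le\|R_t-R_0\|_q+\omega$. By H\"older's inequality and Lemma \ref{l:incr}, the right side is at most
$$C\Big(\sqrt h\,\|R_tM_t\|_q+\sqrt{Lh}\,\|R_t-R_0\|_q+\sqrt{Lh}\;\omega\Big)\cN_p(v)$$
in absolute value. Now \eqref{e:R}, the inequality $qLh\le1$ and \eqref{e:defectint} give \eqref{e:weak}.
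\end{proof}

\begin{proof}[Proof of Lemma \ref{l:density}]
Let $q=16\ell$. By \eqref{e:adm}, $qLh_0\sqrt d\le16c_0\le1/20$. We use induction on $k$; the case $k=0$ is trivial. Suppose the claim holds for all $j<k$, so that $\|\rho_j\|_q\le2$.

Let $\phi\in\cC$. Apply \eqref{e:weak} to $\rho_j$ and the test function $P_{t_k-t_{j+1}}\phi$, with $f=0$, so that $\omega\le2$. Summing over $j\le k-2$,
$$|\langle u_k,\phi\rangle|\le C\big(Lh_0\sqrt{d+q}+\sqrt{Lh_0}\big)\int_{h_{N-1}}^T\cN_p(\nabla P_t\phi)\,dt .$$
Since $T/h_{N-1}\le e^{2\ell}$, the range of integration is covered by $C\ell$ intervals of the form $[s,2s]$. By Lemma \ref{l:smooth}, the integral is at most $C\ell^2\|\phi\|_p$. As $\cC$ is dense in $L^p(\p^*)$, \eqref{e:adm} gives
$$\|u_k\|_q\le C\ell^2\big(Lh_0\sqrt{d+q}+\sqrt{Lh_0}\big)\le C\sqrt{c_0}.$$
Also $\|r_{k-1}\|_q\le Cc_0$ by \eqref{e:strong}. For $c_0$ small enough, \eqref{e:duhamel} gives $\|\rho_k-1\|_q\le1/(2e)$. The bound on $\p^*(\rho_k<1/2)$ is Markov's inequality.
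\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gradient}]
We prove the claim by induction on $k$, together with the auxiliary bound
\begin{equation}\label{e:aux}
\|\nabla u_k\|_2\le\sqrt{Ld}.
\end{equation}
Both are trivial for $k\le1$. Let $j\le k-2$, and apply Lemma \ref{l:defect} to $\rho_j$ with $q=2$ and $f=1+u_j$. By \eqref{e:duhamel} and \eqref{e:incr},
$$\omega\le\|\one_{\Omega^c}\rho_j\|_2+\|r_{j-1}\|_2+\sqrt{2h_j}\,\|\nabla u_j\|_2 .$$
By Lemmas \ref{l:density} and \ref{l:tail}, the first term is at most $2\p^*(\Omega^c)^{1/4}\le2e^{-10\ell}\le2\sqrt{Lh_j}$. The second is at most $CLh_j\sqrt d$, by \eqref{e:strong} and \eqref{e:adm}. The third is at most $\sqrt{2Lh_jd}$, by \eqref{e:aux} for $j$. Thus $\omega\le C\sqrt{Lh_jd}$.

Since $\cN_2(\nabla P_t\phi)=\|AP_t\phi\|_2\le\|A\phi\|_2$, \eqref{e:weak} becomes
\begin{equation}\label{e:second}
|\langle r_j,\phi\rangle|\le CL\sqrt d\,h_j^2\,\|A\phi\|_2 .
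\end{equation}
This extends from the core $\cC$ to the domain of $A$. Taking $\phi=A^{1/2}P_s\psi$ with $\|\psi\|_2\le1$ and $s>0$, we find
$$\|\nabla P_sr_j\|_2\le CL\sqrt d\,h_j^2\sup_{\lambda\ge m}\lambda^{3/2}e^{-s\lambda}\le CL\sqrt d\,h_j^2\,s^{-3/2}e^{-ms/2}.$$
For $s=t_k-t_{j+1}$ we have $s\ge h_{j+1}\ge h_j/16$. Hence $t_k-t_j\le17s$ and $m(t_k-t_j)\le ms+1$. Summing over $j$ proves the claim for $k$, with a constant that does not depend on $k$.

It remains to check \eqref{e:aux}. We have $h_j\le\min\{h_0,t_k-t_j\}$, and the function $\min\{h_0,s\}s^{-3/2}$ is decreasing. Therefore
$$\sum_{j\le k-2}\frac{h_j^2}{(t_k-t_j)^{3/2}}\le\int_0^\infty\frac{\min\{h_0,s\}}{s^{3/2}}\,ds=4\sqrt{h_0}.$$
So $\|\nabla u_k\|_2\le C\sqrt{Lh_0}\sqrt{Ld}$, which gives \eqref{e:aux} for $c_0$ small enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:tv}]
Let $x_k'$ follow the recursion in \eqref{e:alg} from $x_0'\sim\p^*$, and let $\p_k'$ be its law. This chain can be coupled to agree with the truncated chain until the latter first leaves $\Omega$. By Lemmas \ref{l:density} and \ref{l:tail},
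$$d_{TV}(\p'_{N-1},\rho_{N-1}\p^*)\le\sum_{k<N-1}\|\rho_k\|_2\,\p^*(\Omega^c)^{1/2}\le2Ne^{-20\ell}\le2e^{-19\ell}.$$
If $x_k$ and $x_k'$ use the same noise up to step $N-2$, contraction gives
$$\E|x_{N-2}-x'_{N-2}|\le2\sqrt{d/m}\;e^{-mt_{N-2}}\le C\sqrt{d/m}\;e^{-20\ell}.$$
The total variation distance between $\mathsf N(z,2hI)$ and $\mathsf N(z',2hI)$ is at most $|z-z'|/\sqrt h$. Applying this to the next step,
$$d_{TV}(\p_{N-1},\p'_{N-1})\le C\sqrt{\frac{\kappa d}{Lh_{N-2}}}\;e^{-20\ell}\le Ce^{-19\ell}.$$
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:last}]
The field $w$ is a Gaussian convolution of a bounded field, composed with $x-h\nabla U(x)$. So $w\in\cC$, and
$$\nabla w=\frac1{\sqrt{2h}}\,\E_\xi[v(y)\xi^\top]\,(I-h\nabla^2U).$$
Jensen's inequality gives $|w|^2\le S$. Bessel's inequality for the orthonormal coordinates of $\xi$ gives $|\nabla w|^2\le S/(2h)$. By \eqref{e:bochner} and $Lh\le1/2$,
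$$\|\nabla^*w\|_2^2\le\big(\tfrac1{2h}+L\big)\E_{\p^*}S\le h^{-1}\E_{\p^*}S .$$
Taking the trace of the formula for $\nabla w$, we obtain
$$F(x)-\nabla^*w(x)=\E_\xi\Big[\Big(\nabla U(y)-\nabla U(x)-\sqrt{h/2}\;\nabla^2U(x)\xi\Big)\cdot v(y)\Big].$$
The first factor has $L^2$ norm at most $L\big(h|\nabla U(x)|+\sqrt{2hd}+\sqrt{hd/2}\big)$. The last claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}\label{s:lowerproof}
We work under the assumptions of Theorem \ref{t:lower}. First, a Gaussian target forces the total time to be large.

\begin{lemma}\label{l:time}
If $\frac m2W_2^2(\p_N,\p^*)\le\eps$ for $U(x)=m|x|^2$, then $e^{-5mT}\le6\sqrt{\eps/d}$. In particular, for $\eps/d$ small enough, $mT\ge\max\{3,\frac1{20}\log(d/\eps)\}$.
\end{lemma}
\begin{proof}
Here $\p_k$ is the centered Gaussian with covariance $\frac{1+\eta_k}{2m}I$, where $\eta_0=1$ and
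$$\eta_{k+1}=(1-2mh_k)^2\eta_k+4m^2h_k^2 .$$
Since $2mh_k\le1/50$, we have $\eta_N\ge e^{-5mT}$. Hence
$$2\eps\ge mW_2^2(\p_N,\p^*)=\tfrac d2\big(\sqrt{1+\eta_N}-1\big)^2\ge\tfrac d{18}\,e^{-10mT},$$
which is the claim.
\end{proof}

Next we construct the two-dimensional potential. In this subsection $z=(u,v)\in\R^2$, and the subscripts $u,v$ denote partial derivatives. Fix a smooth $\chi$ that equals one on the unit disc and is supported in the disc of radius two. For $\Lambda\ge1$ let
$$\psi(z)=\chi(z/\Lambda)\,u^2/2 .$$
The function $\psi-u^2/2$ vanishes for $|z|\le\Lambda$. By scaling, its derivatives of orders two to four are bounded independently of $\Lambda$.

\begin{lemma}\label{l:eigen}
For every $\Lambda\ge1$ there is a $\delta>0$, with $\delta|\nabla\psi|\le1/2$, such that the following holds. For every $\theta\in(0,1]$ there is a smooth $V(z)=|z|^2/2+G(z)$, with $|\nabla G|\le1/4$ and $|\nabla^2G|\le1/2$, for which $\phi=v+\delta\theta\psi$ satisfies
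\begin{equation}\label{e:eigen}
(\phi_{uu}-V_u\phi_u)+\theta\,(\phi_{vv}-V_v\phi_v)=-\theta\phi .
\end{equation}
\end{lemma}
\begin{proof}
After substitution and division by $\theta$, \eqref{e:eigen} becomes a linear transport equation for $G$:
$$(1+\delta\theta\psi_v)\,G_v+\delta\psi_u\,G_u=\delta g,\qquad g=\psi_{uu}-u\psi_u+\theta(\psi_{vv}-v\psi_v+\psi).$$
Take $\delta\le1$ with $\delta|\nabla\psi|\le1/2$. Set $G=0$ for $v\le-2\Lambda$, and integrate along the characteristics
$$\frac{du}{dv}=\frac{\delta\psi_u}{1+\delta\theta\psi_v},\qquad\frac{d(G/\delta)}{dv}=\frac g{1+\delta\theta\psi_v}.$$
Both right sides are smooth and supported in $\{|z|\le2\Lambda\}$. Their derivatives of each order are bounded uniformly in $\delta$ and $\theta$. So the characteristic flow is a smooth family of diffeomorphisms of the line, $G$ is smooth, and the first and second derivatives of $G/\delta$ are bounded on the strip $|v|\le2\Lambda$ by a constant that depends only on $\Lambda$. For $v\ge2\Lambda$ the function $G$ does not depend on $v$, so the same bounds hold everywhere. It remains to take $\delta$ small.
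\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}, item 1]
Let $\alpha=L/2$, $\beta=5m$, $\theta=\beta/\alpha$ and $D=\operatorname{diag}(\alpha,\beta)$. Take $V$ and $\phi$ from Lemma \ref{l:eigen}, with an absolute constant $\Lambda$ to be chosen below. The minimizer $z_*$ of $V$ satisfies $|z_*|=|\nabla G(z_*)|\le1/4$. On $\R^2$ define
$$U_0(x)=V(z_*+D^{1/2}x).$$
Its Hessian lies between $D/2$ and $3D/2$, hence between $mI$ and $LI$. Let $U\in\cU$ be the sum of $\lfloor d/2\rfloor$ copies of $U_0$ on disjoint pairs of coordinates. If $d$ is odd, add a quadratic of curvature $m$ in the remaining coordinate.

In the variable $z=z_*+D^{1/2}x$, each pair evolves by
$$z_{k+1}=z_k-h_kD\nabla V(z_k)+\sqrt{2h_k}\,D^{1/2}\xi_k,\qquad z_0-z_*\sim\mathsf N\big(0,\operatorname{diag}(\kappa/2,5)\big).$$
Let $\mu_k=\E\phi(z_k)$. Integrating \eqref{e:eigen} against $e^{-V}$ shows that $\phi$ has mean zero under the target. As a function of $x$, the partial derivatives of $\phi$ are bounded by $\theta\sqrt\alpha\le\sqrt\beta$ and by $2\sqrt\beta$, so $\phi$ is $C\sqrt m$-Lipschitz. Since $W_2^2$ is additive over product measures, the hypothesis gives
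\begin{equation}\label{e:muupper}
|\mu_N|\le C\sqrt{\eps/d}.
\end{equation}

\emph{Moments.} Let $\zeta_k$ follow the same recursion with $G=0$, with the same noise and with $\zeta_0=z_0-z_*$. By induction, each coordinate of $z_k-\zeta_k$ is at most $1/4$ in absolute value. The variance $\nu$ of a coordinate of $\zeta_k$ is updated to $\nu'=(1-\lambda)^2\nu+2\lambda$, where $\lambda\le1/2$ is $\alpha h_k$ or $\beta h_k$. This preserves $\nu\ge1$, and $\nu'-2\le(1-\lambda)^2(\nu-2)$. As $\frac\kappa2e^{-\kappa}\le1$, both variances lie in $[1,5]$ once $t_k\ge1/m$. Also, $V_u(z_k)$ is within $1/2$ of the first coordinate of $\zeta_k$. So for $t_k\ge1/m$,
\begin{equation}\label{e:moments}
\E|z_k|^4\le C,\qquad\E\,V_u(z_k)^2\ge1/4,
\end{equation}
where $C$ does not depend on $\Lambda$.

\emph{One step.} Let $t_k\ge1/m$. Conditionally on $z_k$, the process
$$z(t)=z_k-tD\nabla V(z_k)+\sqrt2\,D^{1/2}B_t$$
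has the constant-coefficient generator
$$\cG=\alpha\big(\partial_u^2-V_u(z_k)\partial_u\big)+\beta\big(\partial_v^2-V_v(z_k)\partial_v\big).$$
By \eqref{e:eigen}, $\cG\phi(z_k)=-\beta\phi(z_k)$. Since $\cG^2v=0$, two applications of Dynkin's formula give
$$\mu_{k+1}=(1-\beta h_k)\mu_k+\delta\theta\int_0^{h_k}(h_k-t)\,\E\big[\cG^2\psi(z(t))\big]\,dt .$$
We have $\cG^2(u^2/2)=\alpha^2V_u(z_k)^2$, and $\cG^2$ contains only derivatives of orders two to four. Therefore
$$\cG^2\psi(z(t))\ge\alpha^2\Big(V_u(z_k)^2-C\big(1+|\nabla V(z_k)|^2\big)\one_{\{|z(t)|>\Lambda\}}\Big).$$
By \eqref{e:moments}, $\E|\nabla V(z_k)|^4\le C$ and $\E|z(t)|^2\le C$. Cauchy--Schwarz and Chebyshev's inequality then give $\E[\cG^2\psi(z(t))]\ge\alpha^2(1/4-C/\Lambda)$. Fix $\Lambda$ so that this is at least $\alpha^2/8$. Then $\delta$ is also an absolute constant, and
\begin{equation}\label{e:gain}
\mu_{k+1}\ge(1-5mh_k)\mu_k+cLm\,h_k^2\qquad\text{whenever }t_k\ge1/m .
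\end{equation}

\emph{Summation.} By Lemma \ref{l:time}, $mT\ge3$. Iterate \eqref{e:gain} from the first index with $t_k\ge1/m$. At that index $t_k\le2/m$ and $|\mu_k|\le C$. The steps with $t_k\ge T-1/m$ have total length between $1/(2m)$ and $1/m$, and for each of them $\prod_{j>k}(1-5mh_j)\ge e^{-10}$. By Cauchy--Schwarz, their squares sum to at least $1/(4m^2N)$. Hence
$$\mu_N\ge\frac{c\kappa}N-Ce^{-5mT}.$$
Lemma \ref{l:time} and \eqref{e:muupper} now give $\kappa/N\le C\sqrt{\eps/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}, item 2]
Let $\tau=\sqrt{m\eps/d}$ and $\lambda=L/(32\tau)$. Let $U$ be the sum over all coordinates of
$$U_1(x)=\frac L4x^2+\frac L{4\lambda^2}(1-\cos\lambda x).$$
Since $L/4\le U_1''\le3L/4$ and $U_1'(0)=0$, we have $U\in\cU$.

Put $h=h_{N-1}$, and write one coordinate of $x_N$ as $X=Y+\sqrt{2h}\,\xi$, with $\xi$ independent of $Y$. Because $(1-mh_k)^2\frac2m+2h_k\le\frac2m$, each coordinate of each iterate has second moment at most $2/m$. Hence $\E|Y|\le\sqrt{2/m}$. Integrating over $\xi$,
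$$|\E\cos\lambda X|\le e^{-h\lambda^2},\qquad|\E\cos2\lambda X|\le e^{-h\lambda^2},$$
$$|\E[X\sin\lambda X]|\le\big(\sqrt{2/m}+2h\lambda\big)e^{-h\lambda^2}.$$
The coordinates are independent and identically distributed, so each has relative Fisher information at most $2\tau^2$. Test its relative score against $\sin\lambda x$ and integrate by parts:
\begin{align*}
\sqrt2\,\tau&\ge\E\big[U_1'(X)\sin\lambda X-\lambda\cos\lambda X\big]\\
&=4\tau-4\tau\,\E\cos2\lambda X+\tfrac L2\,\E[X\sin\lambda X]-\lambda\,\E\cos\lambda X\\
&\ge4\tau-C\lambda e^{-h\lambda^2}.
\end{align*}
The last line uses $\tau\le\lambda$, $L/\sqrt m\le32\lambda$ and $Lh\le1$. Thus $e^{h\lambda^2}\le C\lambda/\tau\le C\kappa d/\eps$, which is the bound on $h_{N-1}$.

By \eqref{e:chain}, Lemma \ref{l:time} applies. For a constant stepsize we conclude that
$$N=\frac Th\ge c\,\frac{\kappa^2d}\eps\cdot\frac{\log(d/\eps)}{\log(\kappa d/\eps)}\ge\frac{c\,\kappa^2d}{\eps\log\kappa},$$
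as claimed.
\end{proof}

\subsection{Some regularity results}
The first lemma is the known sub-Gaussian bound for the score (see \cite{Neg}). We include its short proof.

\begin{lemma}\label{l:tail}
$\E_{\p^*}\exp(|\nabla U|^2/(4L))\le2^{d/2}$. Consequently $\|\nabla U\|_4\le C\sqrt{Ld}$, and $\p^*(\Omega^c)\le e^{-40\ell}$ for an admissible schedule.
\end{lemma}
\begin{proof}
By smoothness, $-U(x)+z\cdot\nabla U(x)\le-U(x-z)+L|z|^2/2$. Exponentiating and integrating in $x$ gives $\E_{\p^*}e^{z\cdot\nabla U}\le e^{L|z|^2/2}$. Averaging over $z\sim\mathsf N(0,I/(2L))$ proves the first claim. By Markov's inequality, $\p^*(|\nabla U|^2>r)\le2^{d/2}e^{-r/(4L)}$, which gives the moment bound. The last claim follows by taking $r=d/h_0$, since $d/(4Lh_0)\ge d\ell^4/(4c_0)\ge80d\ell$.
\end{proof}

\begin{lemma}\label{l:mollify}
If Theorem \ref{t:general} holds for all smooth $U\in\cU$ whose derivatives of order at least two are bounded, then it holds for all $U\in\cU$, with the same constant.
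\end{lemma}
\begin{proof}
Convolve $U$ with a smooth probability density supported in the ball of radius $\gamma$. This preserves the bounds on the Hessian and makes each higher derivative bounded. It changes the gradient by at most $L\gamma$, and so moves the minimizer by at most $\kappa\gamma$. Translating the minimizer to the origin gives $U^\gamma\in\cU$ with $\nabla U^\gamma\to\nabla U$ uniformly as $\gamma\to0$. Neither admissibility nor $\Theta$ depends on the potential.

With the same initial point and the same noise, the last iterate $x_N^\gamma$ for $U^\gamma$ converges to $x_N$ almost surely. For a smooth positive density $\p$, integration by parts gives
$$\FI(\p)=\sup_{v\in C_c^\infty}\E_\p\big[2\nabla U\cdot v-2\operatorname{div}v-|v|^2\big].$$
For each fixed $v$, the expectation for $(U^\gamma,x_N^\gamma)$ is at most $C\Theta^2$. By bounded convergence, it tends to the expectation for $(U,x_N)$. Taking the supremum over $v$ gives $\FI(\p_N)\le C\Theta^2$.
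\end{proof}

\end{document}
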